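# Two Halves of the Bias Span: Sharp Limits of Oracle Inequalities for Average-Reward RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the span-based guarantees of Zurek and Chen (2025) for average-reward Markov decision processes (MDPs) with a generative model can be improved. Up to a factor of two, the optimal bias span equals $H_-+H_+$, where $H_-$ and $H_+$ are the smallest spans of a Bellman subsolution and of a Bellman supersolution. These two halves have different statistical costs. Up to logarithms, the minimax number of samples per state-action pair is $\min\{H_-,H_+\}/\varepsilon^2+H_-/\varepsilon$ for learning an $\varepsilon$-optimal policy, $H_+/\varepsilon^2+H_-/\varepsilon$ for learning with a valid stopping rule, and $\min\{H_-,H_+\}/\varepsilon^2$ for estimating the optimal gain. Hence the span oracle inequality can be improved by a factor of $1/\varepsilon$ and no more, and no stopping rule can attain it. We also allow the spans of approximate solutions to grow at arbitrary rates, in which case the coefficient of $\varepsilon^{-2}$ becomes a chaining sum over accuracy scales. Our main construction shows that the whole sum is necessary, up to a constant factor, in polynomially large MDPs. One span-agnostic algorithm underlies all the matching upper bounds.

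## 1 Introduction

Average-reward reinforcement learning (RL) models tasks that continue indefinitely. Its basic statistical question is how many simulator calls are needed to find a near-optimal policy. For weakly communicating MDPs with $S$ states and $A$ actions, the worst-case answer is $\widetilde\Theta(SAH/\varepsilon^2)$, where $H$ is the span of the optimal bias.

Zurek and Chen (2025) attained this rate without knowing $H$, both with a fixed dataset and with a stopping rule. For a fixed dataset they also proved an *oracle inequality*, in which $H$ is replaced by the bias span of any near-optimal policy with constant gain. Their algorithms rest on lower and upper confidence bounds for the optimal gain, and the oracle inequality uses only the lower one. This raises two questions. How much further can the oracle inequality be improved? Can a stopping rule, which must also rule out better policies, enjoy it?

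We answer both by separating two effects that the span combines. The *lower span* $H_-$ measures how much reward can be lost by starting in a bad state. The *upper span* $H_+$ measures how much can be gained by starting in a good one. For arbitrary bounds on these quantities at all accuracy levels, we prove lower bounds for learning, stopping and estimation, together with matching upper bounds.

The lower span, which controls the oracle inequality, forces a cost of only $1/\varepsilon$ by itself. In learning, the cost $1/\varepsilon^2$ is multiplied by the smaller of the two spans. A stopping rule pays for the upper span in full, even when an optimal policy has zero bias.

### 1.1 Related Work

The lower bound $\Omega(SAH/\varepsilon^2)$ follows from Jin and Sidford (2021) and Wang et al. (2022), and was matched up to logarithms by Zurek and Chen (2024). The sharpest result we know is the $\Theta(SAH\varepsilon^{-2}\log(SA/\delta))$ bound of Zurek and Chen (2026) for nonadaptive sampling. It requires knowing $H$, and that paper asks whether the additional $\log\log n$ term from span-agnostic tuning can be avoided. A by-product of our upper bound is that it can, for a fixed dataset. Table 1 compares the rates.

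Tuynman et al. (2024) showed that $H$ is hard to estimate. Zamir et al. (2026) give variance-dependent regret bounds in the online setting. Yang et al. (2026) find a minimum of two spans in robust MDPs, but theirs are the nominal and robust bias spans, which coincide in our setting. To our knowledge, no earlier work separates the costs of $H_-$ and $H_+$. The gap we find between learning and stopping resembles the gap between adaptive estimation and adaptive confidence intervals (Low, 1997).

Our proofs borrow several ideas. The chaining sum is a controlled, sup-norm analogue of the condition in the central limit theorem of Maxwell and Woodroofe (2000), who telescope approximate solutions of the Poisson equation. Peligrad and Utev (2005) showed that their condition is sharp. Our simpler hard instance adapts the two-state construction of Jaksch et al. (2010). Our algorithm is robust dynamic programming (Iyengar, 2005) with a divergence ball acting as a variance penalty (Duchi and Namkoong, 2019); pessimism was used for average rewards by Zurek et al. (2025). The analysis uses a total-variance argument (Azar et al., 2013), leave-one-out decoupling (Agarwal et al., 2020), and the residual monotonicity idea of Zurek and Chen (2026).

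| Task | Samples per state-action pair | Reference |
|---|---|---|
| Learning, $H$ known | $H/\varepsilon^2$ | Zurek and Chen (2024, 2026) |
| Learning or stopping | $H/\varepsilon^2$ | Zurek and Chen (2025), Theorems 1, 2 |
| Learning | $H^\pi/\varepsilon^2$ | Zurek and Chen (2025), Theorem 4 |
| Learning | $\min\{H_-,H_+\}/\varepsilon^2+H_-/\varepsilon$ | This paper, lower and upper bounds |
| Stopping | $H_+/\varepsilon^2+H_-/\varepsilon$ | This paper, lower and upper bounds |
| Estimation | $\min\{H_-,H_+\}/\varepsilon^2$ | This paper, lower and upper bounds |

**Table 1: Sample complexities up to logarithms**, with all spans replaced by their maximum with one. Here $H^\pi\ge H_-$ is the bias span of a gain-optimal policy $\pi$, and $H\asymp H_-+H_+$.

## 2 Problem Setup

We consider a finite weakly communicating MDP with known rewards $r(s,a)\in[0,1]$ and unknown transition rows $P_{sa}$. A query at $(s,a)$ returns an independent sample from $P_{sa}$. Policies are stationary and may be randomized. We write $\rho^\pi$ and $h^\pi$ for the gain and bias of $\pi$. The optimal gain $\rho^\star$ is a constant, and $h^\star$ is the bias of a Blackwell-optimal policy. A policy is $\zeta$-optimal if $\rho^\pi\ge\rho^\star-\zeta$ at every state. Let $\operatorname{sp}(f)=\max f-\min f$ and $H=\operatorname{sp}(h^\star)$.

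**One-sided spans.** For a function $f$ on states, define the shaped reward
$$r^f(s,a)=r(s,a)+P_{sa}f-f(s).$$
For $\eta\ge0$, let
$$
\begin{aligned}
H_-(\eta)&=\min\{\operatorname{sp}(h):\ \max_a r^h(s,a)\ge\rho^\star-\eta\ \text{ for all } s\},\\
H_+(\eta)&=\min\{\operatorname{sp}(g):\ \max_a r^g(s,a)\le\rho^\star+\eta\ \text{ for all } s\}.
\end{aligned}
$$
Over $t$ steps from any state, some policy earns at least $t(\rho^\star-\eta)-H_-(\eta)$ in expectation, and none earns more than $t(\rho^\star+\eta)+H_+(\eta)$. We abbreviate $H_\pm=H_\pm(0)$. Appendix A shows that, for every $\pi$ with constant gain,
$$H\le H_-+H_+\le2H,\qquad H_-(\rho^\star-\rho^\pi)\le\operatorname{sp}(h^\pi).\tag{1}$$

Given nonincreasing *profiles* $\phi_\pm:(0,\infty)\to[1,\infty)$, let $\mathcal M$ be the class of weakly communicating MDPs with at most $S$ states and $A$ actions such that $H_\pm(\eta)\le\phi_\pm(\eta)$ for all $\eta>0$.

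**Three tasks.** Fix an accuracy $\zeta$, a failure probability $\delta$, and a query budget.

- *Learning.* On every MDP in $\mathcal M$, stay within the budget and return a $\zeta$-optimal policy with probability at least $1-\delta$.
- *Stopping.* On every weakly communicating MDP, stop with a policy that is not $\zeta$-optimal with probability at most $\delta$. On every MDP in $\mathcal M$, stop within the budget with probability at least $1-\delta$.
- *Estimation.* On every MDP in $\mathcal M$, stay within the budget and estimate $\rho^\star$ to within $\zeta$ with probability at least $1-\delta$.

The first two correspond to the fixed-$n$ and fixed-$\varepsilon$ settings of Zurek and Chen (2025).

## 3 Main Results

Throughout, $\eta_j=4^{-j}$ and $\varepsilon=\eta_J$ for an integer $J\ge1$, and $C$ denotes an absolute constant. For $M\in[1,\infty]$, define the chaining functional
$$\Gamma(M)=\Bigg(\sum_{j=1}^J\sqrt{\eta_j\min\{\phi_+(\eta_j),M\}}\Bigg)^2 .$$
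The complexities of the three tasks are
$$
N_{\rm learn}=\frac{\Gamma(\phi_-(\varepsilon))}{\varepsilon^2}+\frac{\phi_-(\varepsilon)}{\varepsilon},\qquad
N_{\rm stop}=\frac{\Gamma(\infty)}{\varepsilon^2}+\frac{\phi_-(\varepsilon)}{\varepsilon},\qquad
N_{\rm est}=\frac{\Gamma(\phi_-(\varepsilon))}{\varepsilon^2}.
$$
Let $\Gamma^\flat$ and $N^\flat$ be the same quantities with the sum replaced by its largest term, so that $N^\flat\le N\le J^2N^\flat$. For constant profiles $N\le4N^\flat$, and the formulas reduce to those of Table 1.

### 3.1 Lower Bounds

Our first bound allows fully adaptive queries and applies to small MDPs.

**Theorem 1.** *Suppose $S\ge2$, $A\ge18$ and $\log_2S\le1/\varepsilon$. Fix one of the three tasks and let $N^\flat$ be the corresponding quantity. No algorithm solves the task with accuracy $\varepsilon/300$ and $\delta=1/10$ using a total budget of $SA\,N^\flat/1100$ queries.*

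Theorem 1 uses one accuracy scale. One might suspect that the sum in $\Gamma$ is an artifact of a triangle inequality. The next theorem shows that all scales can be made hard at once, with their effects adding linearly.

**Theorem 2.** *Fix one of the three tasks and let $N$ be its complexity. Suppose $S\ge N^2$ and $A\ge(3N)^8$. No algorithm solves the task with accuracy $\varepsilon/300$ and $\delta=1/10$ using a budget of $\frac15N\log A$ queries per state-action pair.*

### 3.2 Matching Upper Bounds

Let $d(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. The following algorithm uses neither the profiles nor $\varepsilon$. Since our concern is statistical, we take its two contraction fixed points to be computed exactly.

> **Algorithm 1: Hellinger Confidence Bounds**
>
> **Input:** sample size $n$ per pair, failure probability $\delta$.
>
> 1. Draw $n$ samples from each pair and form the empirical rows $\widehat P_{sa}$.
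> 2. Set $\gamma=1-1/n$ and $\beta=288\log(6SA/\delta)/n$. Let $\mathcal Q_{sa}$ be the set of distributions $q$ on states with $d(q,\widehat P_{sa})^2\le\beta$.
> 3. Solve
> $$V_-(s)=\max_a\Big\{r(s,a)+\gamma\min_{q\in\mathcal Q_{sa}}qV_-\Big\},\qquad V_+(s)=\max_a\Big\{r(s,a)+\gamma\max_{q\in\mathcal Q_{sa}}qV_+\Big\}.$$
> 4. Return a deterministic policy $\widehat\pi$ attaining the maximum in the first equation, and the bounds $\widehat L=\min_sV_-(s)/n$ and $\widehat U=\max_sV_+(s)/n$.

**Theorem 3.** *Suppose the MDP is in $\mathcal M$. With probability at least $1-\delta$, we have $\widehat L\le\rho^{\widehat\pi}\le\rho^\star\le\widehat U$, and the following all hold.*

*(a) If $n\ge CN_{\rm learn}\log(6SA/\delta)$, then $\widehat L\ge\rho^\star-2\varepsilon$.*

*(b) If $n\ge C\varepsilon^{-2}\Gamma(\infty)\log(6SA/\delta)$, then $\widehat U\le\rho^\star+2\varepsilon$.*

*(c) For every $\pi$ with constant gain, $\widehat L\ge\rho^\pi-C\sqrt{\operatorname{sp}(h^\pi)\log(6SA/\delta)/n}$.*

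Part (a) solves the learning task. Part (c) is the oracle inequality of Zurek and Chen (2025) with all logarithms of $n$ removed. Taking $\pi$ Blackwell-optimal gives the rate of Zurek and Chen (2026) without knowledge of $H$.

**Corollary 4.** *Stopping with accuracy $4\varepsilon$ takes at most $CN_{\rm stop}\log(6SA\log(N_{\rm stop})/\delta)$ samples per pair, without knowledge of the profiles. Estimation with accuracy $2\varepsilon$ takes at most $CN_{\rm est}\log(6SA/\delta)$ samples per pair, given only which of $\phi_-(\varepsilon)$ and $\phi_+(\varepsilon)$ is smaller.*

This one bit of knowledge is necessary for estimation (Appendix C).

The upper bounds match Theorem 1 up to logarithms. For constant $\delta$ and $A\ge S$, they match Theorem 2 up to absolute constants. Both comparisons change the accuracy by a constant factor. That change affects $N$ by only a constant factor when $\phi_\pm(\eta/4)=O(\phi_\pm(\eta))$, as holds for constant and power-law profiles.

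### 3.3 Consequences for Oracle Inequalities

**The possible improvement is a factor of $1/\varepsilon$.** Since $\Gamma(M)\le M$,
$$\phi_-(\varepsilon)/\varepsilon\ \le\ N_{\rm learn}\ \le\ 2\phi_-(\varepsilon)/\varepsilon^2 .$$
By (1), the oracle inequality gives at best the right side, which is the true order when $\phi_+$ is large. The left side is the true order when $\phi_+=1$ and $\phi_-(\varepsilon)\ge1/\varepsilon$. The upper span vanishes whenever $\rho^\star$ equals the largest reward, as in tasks of reaching a goal and remaining there. The earlier algorithms themselves, and not only their bounds, miss this improvement.

**Proposition 5.** *For each integer $M\ge1$ there is a communicating MDP with $M+1$ states, two actions, $H_+=0$ and $H_-\le M$ that has the following property. With exact planning, Algorithms 1 and 4 of Zurek and Chen (2025) return a policy that is not $\varepsilon$-optimal whenever $C\alpha^4/\varepsilon^2\le n\le M/\varepsilon^2$. Here $\alpha=\widetilde O(1)$ is the confidence multiplier of those algorithms.*

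On this MDP, Theorem 3 needs only $\widetilde O(M/\varepsilon+1/\varepsilon^2)$ samples per pair.

**No stopping rule satisfies the oracle inequality.** The proof of Theorem 1 with $\phi_+\equiv M$ gives an MDP with $H\le M$ in which a gain-optimal policy has zero bias. There $\widetilde O(SA/\varepsilon^2)$ samples suffice for learning, but every valid stopping rule needs $\Omega(SAM/\varepsilon^2)$.

**The rate $\varepsilon^{-2}$ survives unbounded spans.** Take $\phi_-(\eta)=\eta^{-p}$ and $\phi_+(\eta)=\eta^{-q}$ for $\eta\le1$, with $p,q>0$. The oracle inequality gives at best $\varepsilon^{-(2+p)}$. For $q\ne1$,
$$N_{\rm learn}\asymp\varepsilon^{-\max\{1+p,\ 2+\min\{p,q\}(1-1/q)_+\}},\qquad N_{\rm stop}\asymp\varepsilon^{-\max\{2,\ 1+p,\ 1+q\}} .$$
At the critical point $p=q=1$, all three complexities are of order $\varepsilon^{-2}\log^2(1/\varepsilon)$. By Theorem 2, the squared logarithm is necessary.

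## 4 Proof Sketches

### 4.1 Proof sketch for Theorems 1 and 2

Consider a state that pays $\kappa$ more than the gain and has bias $M$. It is left with probability $\kappa/M$. Detecting an increase of $\varepsilon/M$ in this probability takes about $M(\kappa+\varepsilon)/\varepsilon^2$ samples. With $\kappa=0$ the upper span vanishes and the cost is $M/\varepsilon$. With $\kappa>0$ we obtain one term of $\Gamma$. A safe action of constant reward makes the lower span vanish at accuracies coarser than its own suboptimality. When the safe action is optimal, a stopping rule must still exclude a better one.

Placing such instances side by side yields only the largest term of $\Gamma$. For Theorem 2 we instead drive one bounded register per scale with the *same* random walk. Each register follows the walk for a constant fraction of the time, and otherwise slowly pays out what it has accumulated. Each stays within the span allowed at its own scale, while a small drift in the walk benefits all of them together.

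### 4.2 Proof sketch for Theorem 3

Concentration reduces the theorem to bounding the change in gain when each transition row moves by $\tau\approx\sqrt\beta$ in Hellinger distance. A function with span $M$ and average absolute drift $\eta$ has average one-step variance about $\eta M$ at most. It therefore contributes an error of about $\tau\sqrt{\eta M}$. We telescope through supersolutions of increasing accuracy, and jump to a subsolution as soon as its span is smaller. Although the Bellman inequalities are one-sided, stationarity makes the residuals small on average in both directions.

## 5 Conclusion

The two halves of the bias span have different prices in learning, stopping and estimation. These prices determine when the span oracle inequality is optimal and by how much it can be improved. We have not determined the exact logarithmic factors for small MDPs, for adaptive total budgets, or as $\delta\to0$.

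## Appendix A: Basic Facts and Guide to Appendices

We use two standard facts (Puterman, 1994). First, $\rho^\pi=P_\pi^\infty r_\pi$, where the stochastic matrix $P_\pi^\infty$ satisfies $P_\pi^\infty P_\pi=P_\pi^\infty$. Shaping therefore preserves gains, and for every $f$,
$$\min_s\sum_a\pi(a|s)\,r^f(s,a)\ \le\ \rho^\pi\ \le\ \max_s\sum_a\pi(a|s)\,r^f(s,a).\tag{2}$$
Second, the optimal discounted values satisfy $V_\gamma^\star-\rho^\star/(1-\gamma)\to h^\star$ as $\gamma\uparrow1$, and $\max_ar^{h^\star}(s,a)=\rho^\star$. Thus $H_\pm\le H$, and the minima defining $H_\pm(\eta)$ exist by compactness.

To finish proving (1), observe that the discounted values of $\pi$ under $r$ and under $r^f$ differ by
$$f-(1-\gamma)\sum_{t\ge0}\gamma^tP_\pi^{t+1}f,$$
which is at most $\operatorname{sp}(f)$ in absolute value. Hence $-H_-\le V_\gamma^\star-\rho^\star/(1-\gamma)\le H_+$, and so $H\le H_-+H_+$. The Poisson equation for $\pi$ gives $\max_ar^{h^\pi}(s,a)\ge\rho^\pi$, which proves the last claim in (1).

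Appendix B.1 proves the lower bounds, Appendix B.2 proves the upper bounds, and Appendix C gives the examples.

## Appendix B: Proofs of Main Theorems

### B.1 Proofs of Theorems 1 and 2

Set $\zeta=\varepsilon/300$ and $A'=A-2$. Each construction has two *safe* actions of reward $\frac12-3\zeta$ and $A'$ *risky* actions at every state.

A *hard family with parameter $\lambda$* consists of communicating MDPs with common rewards: a null $P_0$ and alternatives $P_\xi$. The index $\xi$ is a set of *planted* risky pairs, at most one per state, and $P_\xi$ differs from $P_0$ only on those pairs. We require:

- **(F1)** The optimal gain is $\frac12-3\zeta$ under $P_0$ and $\frac12$ under every $P_\xi$.
- **(F2)** Under each $P_\xi$, some $g$ satisfies $r^g(s,a)\le\frac12-3\zeta+9\zeta\,\mathbb I\{(s,a)\in\xi\}$ for all pairs.
- **(F3)** Each planted row has $\chi^2$-divergence at most $\lambda$ from the corresponding null row.

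By (2) and (F2), every $\zeta$-optimal policy for $P_\xi$ satisfies
$$\pi(a|s)\ge2/9\quad\text{for some }(s,a)\in\xi.\tag{3}$$
At most four actions at a state can have this much probability. The safe actions and the choice $h=0$ also show that
$$H_-\equiv0\ \text{ under }P_0,\qquad H_-(\eta)=0\ \text{ for }\eta\ge3\zeta\text{ under }P_\xi.\tag{4}$$

Call a budget *insufficient* if, for some distribution of $\xi$, every algorithm within that budget has two properties. It returns a $\zeta$-optimal policy for $P_\xi$ with probability at most $1/2$. The law of its run, averaged over $\xi$, is within total variation $1/4$ of its law under $P_0$.

**Lemma 6.** *At accuracy $\zeta$ and $\delta=1/10$, an insufficient budget rules out learning and stopping if all alternatives are in $\mathcal M$. It rules out stopping if the null is in $\mathcal M$. It rules out estimation if both conditions hold.*

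*Proof.* Truncate any stopping rule at the budget. If the alternatives are in $\mathcal M$, a learner or truncated stopping rule succeeds on each with probability at least $0.8>1/2$, a contradiction.

If the null is in $\mathcal M$, the rule stops within the budget with probability at least $0.9$ under $P_0$, hence at least $0.65$ under the mixture. It then stops with a wrong answer with probability at least $0.15$ on some $P_\xi$. This contradicts validity on all weakly communicating MDPs.

If both conditions hold, an estimator reports a value of at least $\frac12-\zeta$ with probability at least $0.9$ under the mixture and at most $0.1$ under $P_0$. This contradicts the total variation bound. ∎

**Lemma 7.** *Consider a hard family with parameter $\lambda$.*

*(a) Suppose $\xi$ ranges over single risky pairs at $K$ given states, and $A'\ge16$. Then a total budget of $KA'/(160\lambda)$ is insufficient.*

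*(b) Suppose $\xi$ ranges over all choices of one risky action at each of $m$ given states, and $A'\ge(4m)^4$. Then a budget of $(\log A')/(2\lambda)$ per pair is insufficient.*

*Proof.* In both parts take $\xi$ uniform.

(a) Let $n=\lfloor1/(20\lambda)\rfloor$. The laws of $n$ samples from a planted row and from its null row have total variation at most $\frac12\sqrt{(1+\lambda)^n-1}\le\frac18$. Generate the null run independently of $\xi$. Couple the run under $P_\xi$ to it by sharing the internal randomness and all samples from other pairs, and by optimally coupling the first $n$ samples at $\xi$.

The runs agree unless this coupling fails or the null run queries $\xi$ at least $n+1$ times. The budget is at most $KA'(n+1)/8$, so the latter has probability at most $1/8$. The runs thus differ with probability at most $1/4$. The output of the null run satisfies (3) with probability at most $4/A'\le1/4$, so the success probability is at most $1/2$.

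(b) Give the algorithm $n=\lfloor(\log A')/(2\lambda)\rfloor$ samples from every pair. Under the mixture, the data at different states are independent. At one of the $m$ states $s$, their likelihood ratio is $\frac1{A'}\sum_a\Lambda_a$, where $\Lambda_a$ is the likelihood ratio for planting $(s,a)$. Under the null, the $\Lambda_a$ are independent with mean one and second moment at most $(1+\lambda)^n\le\sqrt{A'}$. Summing over states bounds the total variation by $\frac m2(A')^{-1/4}\le\frac14$.

Let $\mathbb E'$ use the null law at $s$ and the mixture elsewhere. By Cauchy–Schwarz, the probability that the output gives mass at least $2/9$ to the planted action at $s$ is
$$\frac1{A'}\sum_a\mathbb E'\big[\Lambda_a\,\mathbb I\{\widehat\pi(a|s)\ge2/9\}\big]\le(A')^{1/4}\sqrt{4/A'}\le\frac1{2m}.$$
A union bound and (3) finish the proof. ∎

We now construct the families. In the next two lemmas, $\overline M$ is either $\phi_-(\varepsilon)$ or $\infty$.

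**Lemma 8 (one scale).** *Let $K\ge1$ satisfy $2K\le S$ and $\log_2(2K)\le1/\varepsilon$. There are two hard families of the form in Lemma 7(a), with the following properties.*

*(i) In the first, $1/\lambda\ge\phi_-(\varepsilon)/\varepsilon$, and all alternatives are in $\mathcal M$.*

*(ii) In the second, $1/\lambda\ge\Gamma^\flat(\overline M)/\varepsilon^2$, and the null is in $\mathcal M$. If $\overline M=\phi_-(\varepsilon)$, so are all alternatives.*

*Proof.* Fix $\kappa\in[0,\frac18]$ and $M\ge\frac12$. The states are $x_k,y_k$ for $k\in\mathbb Z_K$.

- From $x_k$ or $y_k$, the two safe actions lead to $y_{2k}$ and $y_{2k+1}$, respectively.
- At $y_k$, a risky action pays $0$ and moves to $x_k$ with probability $1/(2M)$. Otherwise it stays.
- At $x_k$, a risky action pays $\frac12+\kappa$ and moves to $y_k$ with probability $(\kappa+8\zeta)/M\le\frac12$. Otherwise it stays.

Planting $(x_k,a)$ changes its exit probability to $\kappa/M$. Safe actions reach any $y_k$ from any state within $\log_2(2K)$ steps, so all these MDPs are communicating. The Bernoulli $\chi^2$ formula gives (F3) with
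$$\lambda=\frac{128\zeta^2}{M(\kappa+8\zeta)}.$$

Let $f$ equal $M$ on the $x$-states and $0$ on the $y$-states, and let $g=(1-6\zeta)f$. The shaped rewards are as follows.

| Pair | $r^f$ | $r^g$ |
|---|---|---|
| safe | $\le\frac12-3\zeta$ | $\le\frac12-3\zeta$ |
| risky at a $y$-state | $\frac12$ | $\frac12-3\zeta$ |
| unplanted risky at an $x$-state | $\frac12-8\zeta$ | $\frac12-8\zeta+6\zeta(\kappa+8\zeta)$ |
| planted | $\frac12$ | $\frac12+6\zeta\kappa$ |

Together with (2), this proves (F1) and (F2). The gain $\frac12$ is attained by using the planted action at $x_k$ and a risky action at $y_k$. Using $g$ for the null and $f$ for the alternatives gives $H_+\le M$. The zero function gives $H_+(\eta)=0$ for $\eta\ge\kappa+3\zeta$ under the null, and for $\eta\ge\kappa$ under the alternatives.

Suppose the planted pair is at $x_k$. Set $h(x_k)=M$ and $h(y_k)=0$. At every other state, let $h$ be $-3\zeta$ times the number of safe steps needed to reach $y_k$. Each state then has an action with $r^h=\frac12$. Hence
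$$H_-\le M+3\zeta\log_2(2K)\le2M.$$
By (4), the alternatives obey the profile $\phi_-$ whenever $2M\le\phi_-(\varepsilon)$.

For (i), take $\kappa=0$ and $M=\phi_-(\varepsilon)/2$. The alternatives have $H_+=0$, and $1/\lambda=\phi_-(\varepsilon)/(32\zeta)\ge\phi_-(\varepsilon)/\varepsilon$.

For (ii), let $j$ index the largest term of $\Gamma(\overline M)$. Take $\kappa=\eta_j/2$ and $M=\min\{\phi_+(\eta_j),\overline M\}/2$. In every member of the family, $H_+(\eta)$ vanishes for $\eta\ge\eta_j$ and is at most $\phi_+(\eta_j)$ otherwise. Finally, $1/\lambda\ge\Gamma^\flat(\overline M)/(512\zeta^2)\ge\Gamma^\flat(\overline M)/\varepsilon^2$. ∎

**Lemma 9 (all scales).** *Let $G=\Gamma(\overline M)/\varepsilon^2$ and suppose $S\ge G^2$. There is a hard family of the form in Lemma 7(b) with $m\le G^2$ and $1/\lambda\ge G$. Its null is in $\mathcal M$. If $\overline M=\phi_-(\varepsilon)$, so are all alternatives.*

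*Proof.* **Step 1: scales.** For $1\le j\le J$, round $\min\{\phi_+(\eta_j),\overline M\}$ down to a power of four. Let $1\le w_1<\dots<w_k$ be the distinct results, and let $\kappa_i$ be the largest $\eta_j$ that gives $w_i$. Then $\frac14\ge\kappa_1>\dots>\kappa_k\ge\varepsilon$ and $w_i\le\min\{\phi_+(\kappa_i),\overline M\}$. Define
$$\ell_i=\sqrt{w_i/\kappa_i},\qquad c_i=\tfrac18\sqrt{w_i\kappa_i},\qquad\Sigma=\sum_ic_i,\qquad\theta=9\zeta/\Sigma .$$
The $\ell_i$ are strictly increasing powers of two, each at least $2$. Summing a geometric series within each rounding class gives
$$\sqrt{\Gamma(\overline M)}\le4\sum_i\sqrt{w_i\kappa_i}=32\Sigma.$$
Consequently
$$\theta^{-2}\ge G,\qquad\theta\ell_i\le72\zeta/\kappa_i\le\tfrac14,\qquad\ell_k^2\le w_k\kappa_k/\varepsilon^2\le G.\tag{5}$$

**Step 2: the walk and its registers.** A state consists of a position $X\in\mathbb Z_{\ell_k}$ and $k$ registers. Register $i$ holds an integer $y_i$ and is in one of three modes:

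- *active*, with $|y_i|<\ell_i$ and $y_i\equiv X\pmod{\ell_i}$;
- *frozen*, with $y_i=\pm\ell_i$;
- *idle*, with $y_i=0$ and $X\not\equiv0\pmod{\ell_i}$.

A step with drift $\vartheta\in\{0,\theta\}$ draws one sign $\sigma\in\{-1,1\}$ of mean $\vartheta$. It adds $\sigma$ to $X$ and to every active register, and a register that reaches $\pm\ell_i$ freezes. Each previously frozen register is independently reset to zero with probability $\ell_i^{-2}$. A register that was idle, or has just been reset, becomes active if the new position is divisible by $\ell_i$, and is idle otherwise. Call this kernel $T_\vartheta$.

The kernels $T_0$ and $T_\theta$ have the same support. Restrict the state space to one closed communicating class. Given $X$, each register has at most five configurations. Since $2^k\le\ell_k$, the number of states is
$$m\le5^k\ell_k\le\ell_k^4\le G^2.$$

Let $I_i$ indicate that register $i$ is active. By construction and (5),
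$$T_\vartheta y_i-y_i=\vartheta I_i-\frac{y_i}{\ell_i^2}\,\mathbb I\{i\text{ frozen}\},\qquad|T_\vartheta y_i-y_i|\le\frac1{\ell_i}.\tag{6}$$

Define a potential $\psi_i\in[0,\ell_i^2]$ as follows. It equals $y_i^2$ when the register is active or frozen. It equals $z(\ell_i-z)$, with $z=X\bmod\ell_i$, when the register is idle. Its expected increment under $T_\vartheta$ is:

- $1+2\vartheta y_i\le\frac32$ when active;
- $\vartheta(\ell_i-2z)-1\le-\frac34$ when idle, since $z(\ell_i-z)$ and $y_i^2$ both vanish on activation;
- at most $\ell_i^{-2}(\ell_i^2/4-\ell_i^2)=-\frac34$ when frozen.

Therefore
$$\tfrac49(T_\vartheta\psi_i-\psi_i)\le I_i-\tfrac13.\tag{7}$$

**Step 3: the MDPs.** Let $f=\sum_ic_iy_i$. Safe actions stay in place. Every risky action at $s$ pays
$$\tfrac12+f(s)-T_\theta f(s).$$
By (6), this is within $\sum_i\kappa_i/8\le1/24$ of $\frac12$. Unplanted risky actions follow $T_0$. An alternative plants one action at every state, and planted actions follow $T_\theta$. All these MDPs are communicating. The two laws of $\sigma$ have $\chi^2$-divergence $\theta^2$, so data processing gives (F3) with $\lambda=\theta^2\le1/G$.

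On planted pairs $r^f=\frac12$. On other risky pairs, (6) gives $r^f=\frac12-\theta\sum_ic_iI_i$. Thus $\max_ar^f(s,a)=\frac12$ at every state of every alternative, whose optimal gain is therefore $\frac12$.

Now let $g=f+\frac49\theta\sum_ic_i\psi_i$. By (7),
$$r^g\le\tfrac12-\tfrac13\theta\Sigma=\tfrac12-3\zeta\ \text{ on unplanted risky pairs},\qquad r^g\le\tfrac12+\tfrac23\theta\Sigma=\tfrac12+6\zeta\ \text{ on planted pairs}.$$
Safe pairs have $r^g=\frac12-3\zeta$. This proves (F1) and (F2).

**Step 4: the profiles.** We have $\operatorname{sp}(c_iy_i)\le w_i/4$ and, by (5), $\operatorname{sp}(\frac49\theta c_i\psi_i)\le w_i/72$. The $w_i$ are distinct powers of four, so $\operatorname{sp}(f)$ and $\operatorname{sp}(g)$ are at most $w_k$. Using $f$ for the alternatives and $g$ for the null, we get $H_+(\eta)\le w_k\le\phi_+(\eta)$ for $\eta\le\kappa_k$.

For $\eta>\kappa_k$, let $f'=\sum_{i:\kappa_i\ge\eta}c_iy_i$. Its span is zero if the sum is empty, and otherwise is at most $\max_{i:\kappa_i\ge\eta}w_i\le\phi_+(\eta)$. On a risky pair with drift $\vartheta$, (6) gives
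$$r^{f'}=\tfrac12+(f-f')-T_\theta(f-f')+(T_\vartheta-T_\theta)f'\le\tfrac12+\sum_{i:\kappa_i<\eta}\frac{\kappa_i}8\le\tfrac12+\frac\eta6 .$$
This is at most $\rho^\star+\eta$ under both the null and the alternatives, because $3\zeta\le\eta/100$. Safe pairs have $r^{f'}\le\rho^\star$. So every member of the family obeys $\phi_+$.

Finally, the null obeys $\phi_-$ by (4). The alternatives have $H_-\le\operatorname{sp}(f)\le\overline M$, so by (4) they obey $\phi_-$ when $\overline M=\phi_-(\varepsilon)$. ∎

*Proof of Theorems 1 and 2.* Take $\overline M=\infty$ for stopping and $\overline M=\phi_-(\varepsilon)$ otherwise. Each complexity has at most two terms, and we choose a family for the larger one. In each case the family has the class membership that Lemma 6 requires for the task.

For Theorem 1, use Lemma 8 with $K=\lfloor S/2\rfloor\ge S/3$. Then $1/\lambda\ge N^\flat/2$ and $A'\ge8A/9$. The insufficient budget in Lemma 7(a) is at least $SAN^\flat/1080$.

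For Theorem 2, use Lemma 9 or Lemma 8(i) with $K=1$. The latter also has the form in Lemma 7(b), with $m=1$. In both cases $1/\lambda\ge N/2$, $m\le N^2$ and $A'\ge(2N)^8\ge(4m)^4$. The insufficient budget in Lemma 7(b) is at least $\frac14N\log A'\ge\frac15N\log A$. ∎

### B.2 Proofs of Theorem 3 and Corollary 4

We begin with a deterministic perturbation bound. Call a distribution $\mu$ on state-action pairs *$Q$-stationary* if $\sum_{s,a}\mu(s,a)(Q_{sa}f-f(s))=0$ for every $f$. For any kernel $Q$ and deterministic policy, some $Q$-stationary distribution is supported on that policy's actions. Let $\rho(Q)$ be the maximum of $\mu r$ over all $Q$-stationary $\mu$.

**Lemma 10.** *Suppose $P\in\mathcal M$ and $d(Q_{sa},P_{sa})\le\tau$ for all pairs.*

*(a) If $\tau^2N_{\rm learn}\le1/1600$, then $\rho(Q)\ge\rho^\star-2\varepsilon$.*

*(b) If $\tau^2\Gamma(\infty)/\varepsilon^2\le1/1600$, then $\rho(Q)\le\rho^\star+2\varepsilon$.*

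*(c) For every $\pi$ with constant gain, $\rho(Q)\ge\rho^\pi-40\tau\sqrt{\operatorname{sp}(h^\pi)}$.*

*Proof.* For a $Q$-stationary $\mu$, define
$$\mathcal E(f)=\mu|(P-Q)f|,\qquad D(f)=\mu|Pf-f|,\qquad R_f=r^f-\rho^\star,\qquad\Delta=\mu r-\rho^\star .$$
The map $\mathcal E$ is a seminorm, and stationarity gives
$$|\mu R_f-\Delta|\le\mathcal E(f).\tag{8}$$

**Step 1: one link.** Apply the identity $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ to $f-qf$. If $d(p,q)\le\tau$, Cauchy–Schwarz gives
$$|(p-q)f|\le2\tau\sqrt{\operatorname{Var}_qf}+\tau^2\operatorname{sp}(f).$$
After centering $f$ so that $|f|\le\operatorname{sp}(f)/2$, stationarity gives
$$\mu\operatorname{Var}_Qf=\mu\big(f^2-(Qf)^2\big)\le\operatorname{sp}(f)\,\mu|f-Qf|\le\operatorname{sp}(f)\big(D(f)+\mathcal E(f)\big).$$
With $B=\tau^2\operatorname{sp}(f)$, Jensen's inequality yields $\mathcal E\le2\sqrt{B(D+\mathcal E)}+B$. Since $2\sqrt{B\mathcal E}\le\mathcal E/2+2B$, we obtain
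$$\mathcal E(f)\le4\tau\sqrt{\operatorname{sp}(f)D(f)}+6\tau^2\operatorname{sp}(f).\tag{9}$$

**Step 2: the chains.** Let $g_j$ attain $H_+(\eta_j)$, with $g_0=0$. We choose a chain $0=f_0,f_1,\dots,f_k$ with $k\le J$, and write
$$M_j=\operatorname{sp}(f_j-f_{j-1}),\qquad Z=\sum_{j=1}^k\sqrt{\eta_jM_j},\qquad E=\sum_{j=1}^k\mathcal E(f_j-f_{j-1}).$$
Each $\mathcal E(f_j)$ is at most $E$. For any $g_j$ in the chain, $R_{g_j}\le\eta_j$ and (8) imply
$$\mu|R_{g_j}|=2\mu(R_{g_j})_+-\mu R_{g_j}\le2\eta_j-\Delta+E.\tag{10}$$

For (b), let $\mu$ attain $\rho(Q)$. We may assume $\Delta\ge0$. Take $k=J$ and $f_j=g_j$. Then $M_j\le2\phi_+(\eta_j)$, so $Z^2\le2\Gamma(\infty)$. Applying (8) to $g_J$ gives $\Delta\le\varepsilon+E$.

For (a), let $h$ attain $H_-(\varepsilon)$, and let $\mu$ be supported on actions with $R_h\ge-\varepsilon$. Since $\rho(Q)\ge\mu r$, we may assume $\Delta\le0$. Put $M=\phi_-(\varepsilon)$. Let $k$ be the first $j\in\{1,\dots,J\}$ with $\phi_+(\eta_j)>M$, or $J$ if there is none. Take $f_j=g_j$ for $j<k$, and $f_k=h$.

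Every link in this chain has $M_j\le2\min\{\phi_+(\eta_j),M\}$, except possibly the last when $k=J$, which has $M_J\le2M$. Thus
$$Z^2\le\big(\sqrt{2\Gamma(M)}+\sqrt{2\varepsilon M}\big)^2\le4\varepsilon^2N_{\rm learn}.$$
By (8), $-\Delta\le\varepsilon+E$ and $\mu|R_h|\le2\varepsilon+\mu R_h\le2\varepsilon+E$.

**Step 3: summing the links.** Using (10), in both cases we have
$$|\Delta|\le\varepsilon+E,\qquad\mu|R_{f_j}|\le3\eta_j+2E\quad(0\le j\le k),\qquad\omega:=\tau Z/\varepsilon\le1/20.$$
Since $\eta_{j-1}=4\eta_j$ and $\eta_j\ge\varepsilon$,
$$D(f_j-f_{j-1})=\mu|R_{f_j}-R_{f_{j-1}}|\le\eta_j(15+4E/\varepsilon).$$
Also $\sum_jM_j\le Z^2/\varepsilon$. Summing (9) over the links gives
$$E/\varepsilon\le4\omega\sqrt{15+4E/\varepsilon}+6\omega^2 .$$
If $E>\varepsilon$, the right side is at most $(4\sqrt{19}\,\omega+6\omega^2)E/\varepsilon<E/\varepsilon$, a contradiction. Hence $|\Delta|\le2\varepsilon$, which proves (a) and (b).

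**Step 4: part (c).** Let $h=h^\pi$, and let $\mu$ be supported on actions with $r^h\ge\rho^\pi$. Then $\mu r\ge\rho^\pi-\mathcal E(h)$ by (8). On this support $Ph-h\ge-1$, so $D(h)\le2+\mathcal E(h)$. Put $B=\tau^2\operatorname{sp}(h)$. Substituting in (9) and using $4\sqrt{B\mathcal E}\le\mathcal E/2+8B$ gives
$$\mathcal E(h)\le8\sqrt{2B}+28B.$$
This is at most $40\sqrt B$ when $B\le1$. When $B>1$ the claim is trivial. ∎

Next we give a concentration lemma with no logarithm of $n$.

**Lemma 11.** *Let $\widehat p$ be the empirical distribution of $n$ independent samples from $p$ on a finite set. Fix $f$, and put $\widehat m=\min\{qf:d(q,\widehat p)^2\le\beta\}$.*

*(a) With probability at least $1-2e^{-n\beta/288}$, we have $\widehat m\le pf$.*

*(b) With probability at least $1-e^{-n\beta}$, we have $\widehat m\ge\min\{qf:d(q,p)\le2\sqrt\beta\}$.*

*Proof.* (a) Shift $f$ so that its minimum is $f(s_0)=0$. If $pf=0$, take $q=\widehat p$. Otherwise let $z=f/(pf)-1$, so that $z\ge-1$, $z(s_0)=-1$ and $pz=0$. For $t\in[0,\frac12]$, put
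$$u=\frac{tz}{1+tz}\in[-1,1],\qquad v=p\Big[\frac{t^2z^2}{1+tz}\Big].$$
Then $pu=-v$ and $pu^2\le2v$. Let $b=\beta/36$. Take $t=\frac12$ if that choice gives $v\le b$. Otherwise choose $t>0$ with $v=b$, by continuity.

The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $pe^{u/4}\le e^{-v/8}$. Convexity gives $pe^{u^2}\le e^{2(e-1)b}$. By Chernoff's bound, with probability at least $1-2e^{-nb/8}$,
$$\widehat pu\le(b-v)/2\qquad\text{and}\qquad\widehat pu^2\le4b.$$
On this event consider the nonnegative measure $\nu=(1-u)\widehat p+(b-v)\mathbf 1_{s_0}$, where $\mathbf 1_{s_0}$ is the point mass at $s_0$. Since $tz(1-u)=u$ and $t(b-v)=(b-v)/2$,
$$t\,\nu z=\widehat pu-(b-v)/2\le0.$$
So the normalization $q$ of $\nu$ has $qf\le pf$. Since $|\sqrt{1-u}-1|\le|u|$,
$$\|\sqrt\nu-\sqrt{\widehat p}\|_2\le\sqrt{\widehat pu^2}+\sqrt b\le3\sqrt b.$$
The vector $\sqrt q$ is the unit vector closest to $\sqrt\nu$. Hence $d(q,\widehat p)\le6\sqrt b=\sqrt\beta$.

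(b) We use the nonasymptotic Sanov bound (Csiszár, 1984, Theorem 1): every closed convex set $\mathcal D$ of distributions on a finite set satisfies
$$\Pr(\widehat p\in\mathcal D)\le\exp\Big(-n\inf_{p'\in\mathcal D}\mathrm{KL}(p'\|p)\Big).$$
Fix $c$ strictly below the minimum in (b). Let $\mathcal D$ contain those $p'$ for which some $q$ has $qf\le c$ and $d(q,p')^2\le\beta$. This set is compact, and it is convex because $d^2$ is jointly convex. Any such $q$ has $d(q,p)>2\sqrt\beta$. Thus $\mathrm{KL}(p'\|p)\ge d(p',p)^2\ge\beta$ on $\mathcal D$, and $\Pr(\widehat m\le c)\le e^{-n\beta}$. Now let $c$ increase to the minimum. ∎

*Proof of Theorem 3.* The operators in Algorithm 1 are monotone $\gamma$-contractions. For each pair we apply each part of Lemma 11 twice, once to a minimum and once, by negating $f$, to a maximum. The total failure probability is at most $6SAe^{-n\beta/288}=\delta$.

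**Validity.** Fix $(s,a)$. For $v\in\mathbb R$, let $V^v$ solve the equations for $V_-$ at all states other than $s$, with $V^v(s)=v$. This family does not depend on the samples drawn at $s$. Contraction gives $\|V^v-V^{v'}\|_\infty\le|v-v'|$, and $V^v=V_-$ when $v=V_-(s)$. Hence
$$F(v)=r(s,a)+\gamma P_{sa}V^v-v,\qquad\widehat F(v)=r(s,a)+\gamma\min_{q\in\mathcal Q_{sa}}qV^v-v$$
are continuous and decrease at rate at least $1-\gamma$.

The unique root $v_0$ of $F$ is independent of the samples at $s$. Conditioning on the other samples and applying Lemma 11(a) to $V^{v_0}$ gives $\widehat F(v_0)\le0$. If $a=\widehat\pi(s)$, then $\widehat F(V_-(s))=0$. It follows that $V_-(s)\le v_0$, and so $F(V_-(s))\ge0$. Equivalently,
$$r^{\gamma V_-}(s,\widehat\pi(s))\ge(1-\gamma)V_-(s)\ge\widehat L.$$

Repeat the construction for $V_+$, with a maximum in $\widehat F$. For every $a$ we get $\widehat F(v_0)\ge0\ge\widehat F(V_+(s))$. Thus $V_+(s)\ge v_0$ and $F(V_+(s))\le0$, which gives $r^{\gamma V_+}(s,a)\le\widehat U$. By (2), $\widehat L\le\rho^{\widehat\pi}\le\rho^\star\le\widehat U$.

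**Accuracy.** Let $W_\pm$ solve the equations for $V_\pm$ with each $\mathcal Q_{sa}$ replaced by $\{q:d(q,P_{sa})\le2\sqrt\beta\}$. These functions are deterministic. By Lemma 11(b), the empirical operator for $V_-$ does not decrease $W_-$, and the one for $V_+$ does not increase $W_+$. Monotonicity gives $V_-\ge W_-$ and $V_+\le W_+$.

Let $s_0$ minimize $W_-$, let $q_{sa}$ attain the inner minima in its equations, and put $Q_{sa}=\gamma q_{sa}+(1-\gamma)\mathbf 1_{s_0}$. Since $d^2$ is at most the $\ell_1$ distance,
$$d(Q_{sa},P_{sa})\le\sqrt{2/n}+2\sqrt\beta\le3\sqrt\beta.$$
For all pairs, $r(s,a)+Q_{sa}W_--W_-(s)\le W_-(s_0)/n\le\widehat L$. Averaging under any $Q$-stationary distribution gives $\rho(Q)\le\widehat L$.

Build $Q'$ in the same way from a maximizer $s_1$ of $W_+$ and the maximizing rows. At greedy actions, $r(s,a)+Q'_{sa}W_+-W_+(s)=W_+(s_1)/n\ge\widehat U$. Hence $\rho(Q')\ge\widehat U$. Lemma 10 with $\tau=3\sqrt\beta$ now gives (a), (b) and (c). ∎

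*Proof of Corollary 4.* For stopping, run Algorithm 1 with $n=2^i$ and failure probability $\delta/(2i^2)$ for $i=1,2,\dots$. Stop once $\widehat U-\widehat L\le4\varepsilon$. By (1), every weakly communicating MDP belongs to some class $\mathcal M$, so with probability at least $1-\delta$ the conclusions of Theorem 3 hold in every round. On that event the output is $4\varepsilon$-optimal. Both $N_{\rm learn}$ and $\Gamma(\infty)/\varepsilon^2$ are at most $N_{\rm stop}$, so the rule stops once $2^i\ge CN_{\rm stop}\log(12SAi^2/\delta)$. Summing the sample sizes gives the claimed budget.

For estimation, suppose first that $\phi_+(\varepsilon)\le\phi_-(\varepsilon)$. Then $N_{\rm est}=\Gamma(\infty)/\varepsilon^2$, and we return $\widehat U$. Otherwise the last term of the sum gives $\Gamma(\phi_-(\varepsilon))\ge\varepsilon\phi_-(\varepsilon)$. Then $N_{\rm learn}\le2N_{\rm est}$, and we return $\widehat L$. ∎

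## Appendix C: Examples

### C.1 Proof of Proposition 5

Use states $0,\dots,M$. The action *advance* pays $0$ and moves from $s$ to $s+1$ modulo $M+1$. The action *stay* is a self-loop that pays $1$ at state $M$ and $1-2\varepsilon$ elsewhere. Then $\rho^\star=1$ and $H_+=0$, and $h(s)=s$ shows that $H_-\le M$. Transitions are deterministic, so $\widehat P=P$.

Both algorithms compute several candidates $(\gamma,V)$, where $V$ is the fixed point of the discounted Bellman operator or of its span-clipped version. They return a greedy policy for the candidate with the highest score. Every candidate satisfies
$$V(s)\le\max_a\{r(s,a)+\gamma P_{sa}V\},\qquad1-2\varepsilon\le(1-\gamma)V\le1,$$
and its score is at most $(1-\gamma)\min V-\alpha\sqrt{\operatorname{sp}(V)/n}$, where $\alpha\ge96$.

If a candidate's greedy policy is $\varepsilon$-optimal, it advances at every $s<M$. Then $V(s)\le\gamma V(s+1)$, so $V(s+1)-V(s)\ge1-2\varepsilon\ge\frac12$. Hence $\operatorname{sp}(V)\ge M/2$. For $n\le M/\varepsilon^2$, the score is therefore less than $1-3\varepsilon$.

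The shortest horizon tried by their Algorithm 1 is at most $2\sqrt n$. That candidate has $\operatorname{sp}(V)\le4\varepsilon\sqrt n$, and so scores at least
$$1-2\varepsilon-\frac2n-\alpha\sqrt{\frac{4\varepsilon\sqrt n+4}{n}}.$$
The candidate with span constraint $4$ in their Algorithm 4 scores at least $1-2\varepsilon-\alpha\sqrt{5/n}$. Both expressions are at least $1-3\varepsilon$ when $n\ge C\alpha^4/\varepsilon^2$. Neither algorithm can then select an $\varepsilon$-optimal candidate. ∎

### C.2 Estimation cannot adapt to the smaller span

Take two states with rewards $0$ and $1$ and a single action. In the first MDP, the reward-one state is absorbing and the other state moves to it with probability $p>0$. Then $\rho^\star=1$ and $H_+=0$. In the second MDP the roles of the states are reversed, so $\rho^\star=0$ and $H_-=0$.

Each MDP lies in a class with $N_{\rm est}\le\varepsilon^{-2}$. For any fixed budget, however, the two laws of the observations become indistinguishable as $p\to0$. No single estimator can therefore attain the rate $N_{\rm est}$ on all of these classes, so the bit of prior knowledge in Corollary 4 is necessary.
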